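\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the exact adversarial cost of fitting below the noise level in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator can fit noisy responses exactly and remain minimax optimal under squared loss. This can fail when future inputs are attacked. Peng and Yang (2026) found, up to constant factors, the adversarial minimax risk of estimators whose largest training residual is at most $\delta$. We extend their theorem to training error measured in any $\ell_q$ norm, and give the rate in closed form for every $\delta$ and every attack radius. With Gaussian noise of variance $\sigma^2$, a root mean squared training error of $\delta<\sigma$ adds a term of order $(\sigma-\delta)^2\log(1+\min\{m,\sigma/\delta\})$ to the rate, where $m$ is the expected number of observations in an attack ball. We also sharpen the theorem to an asymptotic equality. For small attacks and $\delta$ not too close to the noise level, the constrained minimax risk is the unconstrained one plus $1+o(1)$ times the expected value of a convex program that does not involve the regression function. The leading constants are computed for small and large $m$. Finally, we prove a lower bound that requires no smoothness, no design density and no Gaussian noise.
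\end{abstract}
\textbf{KEY WORDS: Adversarial robustness, minimax risk, interpolation, training error, exact constant.}

\section{Introduction}\label{sec:intro}

Deep neural networks (DNNs) are routinely trained until their training error is far below the noise level, and they often predict well all the same \citep{Zhang2016}. Nonparametric theory shows how this is possible. An estimator can pass through every observation and still attain the minimax rate under squared loss \citep{Belkin2019,Chhor2024}. It absorbs the noise in narrow spikes, which a random test input rarely meets. An adversary who may move the test input, as in \citet{Szegedy2014}, can search for these spikes.

\citet{PY2026} quantified the resulting damage. Consider a $\beta$-H\"older regression function on $[0,1]^d$, Gaussian errors $\xi_i$ of variance $\sigma^2$, and an $\ell_p$ attack of radius $r$. Their main result (Theorems 1 and 2 there) says that, among estimators whose $n$ training residuals are all at most $\delta$ in absolute value, the minimax adversarial risk has the order
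\begin{equation}\label{eq:PY}
r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+\int_{[0,1]^d}\E\max_{i:\|X_i-x\|_p\le r}(|\xi_i|-\delta)_+^2\,dx .
\end{equation}
To our knowledge, this is the strongest available result on the problem.

Two matters are left open by \eqref{eq:PY}. First, training usually controls the mean squared residual and not the largest one. To apply \eqref{eq:PY} to DNNs, \citet[Corollary 1]{PY2026} require a mean squared training error of order $\sigma^2/n$. For a network with training error $\sigma^2/2$, or even $\sigma^2/\sqrt n$, their bound shows no damage. Such a network may choose which observations to fit, so no single fitted value is forced to be far from the truth. Second, \eqref{eq:PY} holds only up to constant factors. It does not determine how much risk is added by interpolation, and it gives no information on this amount when the first two terms dominate.

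\subsection{Contributions}

We address both matters. Let $m\asymp nr^d$ be the expected number of observations in an attack ball.

First, we determine the minimax rate when the training error is measured in any $\ell_q$ norm, $1\le q\le\infty$ (Theorems~\ref{th:lower}--\ref{th:rate}). For root mean squared training error at most $\delta$, it is
\begin{equation}\label{eq:headline}
r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+(\sigma-\delta)_+^2\log\Big(1+\min\Big\{m,\frac{\sigma}{\delta}\Big\}\Big),
\end{equation}
uniformly in $r$ and $\delta$. The case $q=\infty$ recovers \eqref{eq:PY} and evaluates its integral, up to constants, for all $(r,\delta)$. Our bounds on the last term also hold for general function classes, and their constants have no explicit dependence on the dimension.

Second, we replace equality of orders by asymptotic equality (Theorem~\ref{th:exact}). For small attacks and $\delta$ not too close to the noise level, the \emph{difference} between the constrained and unconstrained minimax risks is $(1+o(1))\Gamma_q(\delta)$, up to an error smaller than any power of $n$. Here $\Gamma_q(\delta)$ is the expected value of a convex program in the errors. This identifies the cost of interpolation even when it is much smaller than the minimax risk, and it is new for $q=\infty$ as well. Theorem~\ref{th:const} gives explicit leading constants, and Corollary~\ref{cor:threshold} gives necessary and sufficient conditions on $\delta$ for the optimal rate to survive.

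Third, we prove an inequality between training error and adversarial risk for arbitrary designs and regression functions (Theorem~\ref{th:free}). It shows that damage begins at any training error below a fixed fraction of $\sigma^2$.

\subsection{Other related work}

\emph{Interpolation and adversarial risk.} The unconstrained adversarial minimax rate is due to \citet{PY2025}, and \citet{Peng2026} studies which training procedures attain it. Particular linear and kernel interpolators are shown to be vulnerable by \citet{Donhauser2021}, \citet{Hao2024} and \citet{Hou2026}. For classifiers that fit noisy labels exactly, see \citet{Belkin2018}, \citet{Sanyal2021} and \citet{Paleka2023}. The last of these gives a distribution-free bound in terms of covering numbers, and it is the closest predecessor of Theorem~\ref{th:free}. Our upper bounds modify a good estimator at the design points only, a device we take from \citet{Belkin2019} and \citet{PY2026}.

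\emph{Fitting below the noise level.} \citet{Bubeck2023} and \citet{Wu2023} bound from below the Lipschitz constant of a function that fits below the noise level, and \citet{More2026} relate such bounds to the robust generalization gap. Trade-offs between training error and ordinary test error in linear models are studied by \citet{Cheng2022}, \citet{Ghosh2022} and \citet{Wang2024}. These papers do not determine an adversarial minimax risk. Our lower bound starts from the familiar observation that a small training error forces the fitted values to correlate with the noise \citep{Efron2004,Bubeck2023}. We transport this correlation from the design points to the test inputs that can be moved onto them.

\subsection{Outline}

Section~\ref{sec:setup} describes the model and the classes of estimators. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

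\section{Problem setup}\label{sec:setup}

\subsection{Basic settings}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $Y=f^*(X)+\xi$. The input has an atomless distribution $\PP_X$ on a Borel set $\X\subseteq\mathbb R^d$, and $f^*$ belongs to a class $\mathcal F$ of bounded Borel functions. Unless stated otherwise, $\xi\sim N(0,\sigma^2)$ is independent of $X$. We write $\|\cdot\|_{L_q}$ for the $L_q$ norm of a random variable and put $\sigma_q=\|\xi\|_{L_q}$, so that $\sigma_2=\sigma$.

Fix $1\le p\le\infty$ and $r\ge0$, and let
\[
A(x)=\{z\in\X:\|z-x\|_p\le r\},\qquad \nu(x)=\PP_X(A(x)),\qquad S(x)=\{i:X_i\in A(x)\}.
\]
Let $\omega$ be the supremum of $|f(z)-f(x)|$ over $f\in\mathcal F$, $x\in\X$ and $z\in A(x)$. We work at two levels of generality.

\begin{assumption}\label{as:ball}
There are $m\ge0$ and $\kappa\ge1$ such that $m/\kappa\le n\nu(x)\le\kappa m$ for all $x\in\X$.
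\end{assumption}

\begin{assumption}\label{as:holder}
The space is $\X=[0,1]^d$, the distribution $\PP_X$ has a density $\mu$ with $0<\underline\mu\le\mu\le\bar\mu<\infty$, the class $\mathcal F$ is the H\"older ball $\mathcal H(\beta,L)$, and $0\le r\le r_0$. The quantities $d,p,\mu,\beta,L,\sigma,r_0$ do not change with $n$.
\end{assumption}

Here $\mathcal H(\beta,L)$ consists of the functions satisfying, with $l=\lceil\beta\rceil-1$,
\[
\max_{|s|\le l}\sup_x|\partial^sf(x)|+\max_{|s|=l}\sup_{x\ne z}\frac{|\partial^sf(x)-\partial^sf(z)|}{\|x-z\|_2^{\beta-l}}\le L .
\]
Assumption~\ref{as:holder} is the setting of \citet{PY2026}. Under it we put $b=1\wedge\beta$ and $m=v_pnr^d$, where $v_p$ is the volume of the unit $\ell_p$ ball. Then $\omega\lesssim r^b$. Assumption~\ref{as:ball} holds with a fixed $\kappa$, because $A(x)$ contains a cube of side $\min\{r/d,1/2\}$.

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors that do not depend on $n$, $r$ or $\delta$. We write $a_n\sim a_n'$ if $a_n=(1+o(1))a_n'$. A maximum over the empty set is zero unless stated otherwise.

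\subsection{Adversarial risks}

For an estimator $\hat f$, define
\[
\ell_{\hat f}(x)=\sup_{z\in A(x)}|\hat f(z)-f^*(x)|,\qquad R_r(\hat f,f^*)=\E\,\ell_{\hat f}(X)^2,
\]
where the test input $X$ is independent of the sample. Estimators are jointly Borel in the sample and the input, so $\ell_{\hat f}$ is universally measurable. The unconstrained minimax risk is $V=\inf_{\hat f}\sup_{f^*\in\mathcal F}R_r(\hat f,f^*)$. As in \citet{PY2026}, the supremum is over $f^*$ only, with the distributions of $X$ and $\xi$ held fixed.

We use one result from the literature \citep[Theorem 1]{PY2025}, in the form stated in Section 2.2 of \citet{PY2026}. Under Assumption~\ref{as:holder},
\begin{equation}\label{eq:V}
V\asymp\varepsilon_n^2,\qquad\text{where }\varepsilon_n^2=r^{2b}+n^{-\frac{2\beta}{2\beta+d}} .
\end{equation}

\subsection{Interpolating estimators}

For $u\in\mathbb R^n$, let $\|u\|_{n,q}=(n^{-1}\sum_i|u_i|^q)^{1/q}$ and $\|u\|_{n,\infty}=\max_i|u_i|$. Write $Y-\hat f$ for the vector of residuals $Y_i-\hat f(X_i)$. For $1\le q\le\infty$ and $\delta\ge0$, define
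\[
\mathcal I_q(\delta)=\big\{\hat f:\|Y-\hat f\|_{n,q}\le\delta\text{ almost surely}\big\},\qquad
V_q(\delta)=\inf_{\hat f\in\mathcal I_q(\delta)}\sup_{f^*\in\mathcal F}R_r(\hat f,f^*).
\]
The classes grow as $q$ decreases. The smallest, $\mathcal I_\infty(\delta)$, is the one in \eqref{eq:PY}. We ask three questions.
\begin{description}
\item[Q1.] What is the order of $V_q(\delta)$ as an explicit function of $n$, $r$ and $\delta$?
\item[Q2.] How large is the difference $V_q(\delta)-V$, including its constant?
\item[Q3.] How small can $\delta$ be before the optimal rate is lost?
\end{description}

\section{Main results}\label{sec:main}

\subsection{Minimax rates}

The rates are expressed through
\begin{equation}\label{eq:gamma}
\gamma_q=\gamma_q(m,\delta)=
\begin{cases}
\Big(1-\dfrac{\delta}{\sigma_q}\Big)_+^2\log\Big(1+\min\Big\{m,\dfrac{\sigma_q}{\delta}\Big\}\Big), & 1\le q<\infty,\\[3mm]
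\dfrac{\Lambda(1+\Lambda)}{1+\Lambda+\delta^2/\sigma^2}, & q=\infty,
\end{cases}
\end{equation}
where $\Lambda=\log\{1+m\PP(|\xi|>\delta)\}$ and $\sigma_q/0=\infty$. Our lower bound holds at every regression function. For $q<\infty$, it needs the training error to be small only on average.

\begin{theorem}[Lower bound]\label{th:lower}
Suppose Assumption~\ref{as:ball} holds, and let $f^*$ be any bounded Borel function. Let $\hat f$ satisfy $\E\|Y-\hat f\|_{n,q}^q\le\delta^q$ if $q<\infty$, or $\|Y-\hat f\|_{n,\infty}\le\delta$ almost surely if $q=\infty$. Then
\[
R_r(\hat f,f^*)\ge c\,\sigma^2\gamma_q(m,\delta),
\]
where $c>0$ depends only on $q$ and $\kappa$.
\end{theorem}

For the upper bound, define for $u,v\in\mathbb R^n$
\begin{equation}\label{eq:program}
N(u)=\Big\{\int\max_{i\in S(x)}u_i^2\,\PP_X(dx)\Big\}^{1/2},\qquad
D(v)=\min\{N(u):\|v-u\|_{n,q}\le\delta\}.
\end{equation}
Given the design, $N$ is a seminorm that is nondecreasing in each $|u_i|$. Its square is the adversarial loss of spikes of heights $u_i$ placed on the zero function. With $\bxi=(\xi_1,\dots,\xi_n)$, put
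\[
\Gamma_q(\delta)=\E\,D(\bxi)^2 .
\]
This is the least adversarial risk at which pure noise can be fitted to accuracy $\delta$. It does not depend on $\mathcal F$. Our estimator has two steps.
\begin{description}
\item[Step 1:] Take any estimator $\tilde f$, and let $\hat u$ attain the minimum in $D(Y-\tilde f)$. To make the choice unique and measurable, take the minimizer of least Euclidean norm.
\item[Step 2:] Set $\hat f(X_i)=\tilde f(X_i)+\hat u_i$ for each $i$, and $\hat f=\tilde f$ elsewhere.
\end{description}
The design points are almost surely distinct, so $\hat f\in\mathcal I_q(\delta)$.

\begin{theorem}[Upper bound]\label{th:upper}
For any error distribution with finite variance and any $f^*\in\mathcal F$, this estimator satisfies
\begin{equation}\label{eq:upper}
R_r(\hat f,f^*)^{1/2}\le\Gamma_q(\delta)^{1/2}+2R_r(\tilde f,f^*)^{1/2}+\omega .
\end{equation}
If the errors are Gaussian and Assumption~\ref{as:ball} holds, then
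\begin{equation}\label{eq:Gamma-order}
c\,\sigma^2\gamma_q\le\Gamma_q(\delta)\le C\sigma^2(\gamma_q+n^{-1}),
\end{equation}
where $c,C>0$ depend only on $q$ and $\kappa$.
\end{theorem}

Together, the two bounds answer Q1.

\begin{theorem}[Minimax rate]\label{th:rate}
Let $1\le q\le\infty$ and $\delta\ge0$. Under Assumption~\ref{as:ball},
\begin{equation}\label{eq:general}
c\,(V+\sigma^2\gamma_q)\le V_q(\delta)\le C\,(V+\sigma^2\gamma_q+\omega^2+\sigma^2/n),
\end{equation}
where $c,C>0$ depend only on $q$ and $\kappa$. Under Assumption~\ref{as:holder}, uniformly in $r$ and $\delta$,
\begin{equation}\label{eq:rate}
V_q(\delta)\asymp r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+\gamma_q(m,\delta).
\end{equation}
\end{theorem}

For $q=2$ this is \eqref{eq:headline}. To attain \eqref{eq:rate}, Steps 1 and 2 need neither $\mu$ nor $\sigma$, since replacing $\PP_X$ by Lebesgue measure changes $N$ by a bounded factor.

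\begin{example}[Growing dimension]
Let $\PP_X$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $p=2$. Assumption~\ref{as:ball} holds with $\kappa=1$, and $m/n$ is the measure of a cap of radius $r$. Thus \eqref{eq:general} holds with the same constants for every $d$, $n$ and $\mathcal F$. The dimension affects the interpolation term only through $m$.
\end{example}

\begin{remark}
For $q=\infty$ and $\delta=C_2(\log n)^t$ with $0<t<1/2$, Theorem 4 of \citet{PY2026} states only a lower bound, whose interpolation term $e^{-\delta^2/(2\sigma^2)}(m\wedge1)$ tends to zero. By \eqref{eq:rate}, the risk in fact diverges like $\log n$ whenever $m$ grows as a power of $n$. When $m\asymp1$, formula \eqref{eq:gamma} shows that their term needs an additional factor $\delta^{-3}$. The discrepancy comes from their expression for $\E(|\xi|-\delta)_+^2$, where $(\delta+\sigma)^2$ should read $\delta^2+\sigma^2$. Their qualitative conclusion is unaffected.
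\end{remark}

\subsection{The exact cost of interpolation}

We turn to Q2. Put
\[
\eta_n=r^b+\Big(\frac{\log n}{n}\Big)^{\frac{b}{2b+d}},\qquad
\Delta=\begin{cases}\sigma_q-\delta,&q<\infty,\\ \sigma^2/(\sigma+\delta),&q=\infty.\end{cases}
\]
A simple estimator has adversarial error $O(\eta_n)$ at every input, while the spikes forced by the constraint typically have height at least of order $\Delta$. When these two scales separate, the two sources of risk add.

\begin{theorem}[Exact cost]\label{th:exact}
Suppose Assumption~\ref{as:holder} holds, and let $1\le q\le\infty$ and $K>0$. There are positive constants $c,C,n_0$, not depending on $r$ or $\delta$, such that if $n\ge n_0$ and $\eta_n\le c\Delta$, then
\begin{equation}\label{eq:exact}
\big|V_q(\delta)-V-\Gamma_q(\delta)\big|\le C\,\frac{\eta_n}{\Delta}\,\Gamma_q(\delta)+Cn^{-K}.
\end{equation}
Moreover, if $r^b\sqrt{\log n}\to0$, then uniformly over all $\delta\ge0$,
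\begin{equation}\label{eq:exact-inf}
V_\infty(\delta)\sim V+\int_{\X}\E\max_{i\in S(x)}(|\xi_i|-\delta)_+^2\,\mu(x)\,dx .
\end{equation}
\end{theorem}

Relation \eqref{eq:exact-inf} is the sharp form of \eqref{eq:PY}. Inequality \eqref{eq:exact} says more, because its error terms do not contain $V$. The proof does not need the asymptotic constant of $V$. It converts constrained estimators into unconstrained ones and conversely, and tracks the change of risk at each $f^*$.

\subsection{Phase transitions}

For $q=\infty$, the cost $\Gamma_\infty(\delta)$ is the integral in \eqref{eq:exact-inf}. For $q<\infty$, its leading constant involves the number $t_\delta$ defined by
\begin{equation}\label{eq:tdelta}
\big\|(|\xi|-t_\delta)_+\big\|_{L_q}=\delta\qquad(0<\delta<\sigma_q).
\end{equation}
We set $t_0=\infty$, and $t_\delta=0$ for $\delta\ge\sigma_q$.

\begin{theorem}[Leading constants]\label{th:const}
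Suppose Assumption~\ref{as:holder} holds, $q<\infty$, and $\sqrt n(\sigma_q-\delta)\to\infty$.
\begin{enumerate}
\item[(i)] If $m\to\infty$, then $\Gamma_q(\delta)\sim\min\{t_\delta^2,\,2\sigma^2\log m\}$.
\item[(ii)] If $m\to0$ and $q=2$, then
\[
\Gamma_2(\delta)\sim\sigma^2m\,\E\frac{\mu(X)}{\{1+\theta\mu(X)\}^2},\quad\text{where $\theta\ge0$ solves}\quad
\Big\|\frac{\theta\mu(X)}{1+\theta\mu(X)}\Big\|_{L_2}=\frac\delta\sigma .
\]
For the uniform design this reads $\Gamma_2(\delta)\sim m(\sigma-\delta)^2$.
\end{enumerate}
\end{theorem}

In case (i), the cheapest way to fit the noise is to follow each error up to a common height close to $t_\delta$, and to leave the excess unfitted. The soft-thresholding rule of \citet{PY2026}, which is the right one for $q=\infty$, does the opposite: it fits only the excess.

The next result answers Q3. If $m\lesssim\varepsilon_n^2$, then \eqref{eq:rate} shows that even exact interpolation preserves the rate, so we consider larger $m$.

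\begin{corollary}\label{cor:threshold}
Suppose Assumption~\ref{as:holder} holds, $r\to0$, and $\zeta=m/\varepsilon_n^2\to\infty$.
\begin{enumerate}
\item[(i)] For $q<\infty$, we have $V_q(\delta)\asymp V$ if and only if $(\sigma_q-\delta)_+\lesssim\varepsilon_n/\sqrt{m\wedge1}$.
\item[(ii)] If $r^b\sqrt{\log n}\to0$, then $V_\infty(\delta)\asymp V$ if and only if $\delta^2/\sigma^2\ge2\log\zeta-3\log\log\zeta-O(1)$.
\end{enumerate}
\end{corollary}

\subsection{The curse of sample size revisited}

\citet{PY2026} observed that more data can increase the adversarial risk of an interpolator without bound. They called this the curse of sample size. Our results show how it depends on the training error. Take $q=2$, the uniform design, $r\to0$ and a fixed $\delta\in(0,\sigma)$. Theorems~\ref{th:exact} and~\ref{th:const} give
\[
V_2(\delta)\sim V+m(\sigma-\delta)^2\quad\text{if }m\to0,\qquad\qquad V_2(\delta)\to t_\delta^2\quad\text{if }m\to\infty .
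\]
The cost first grows linearly with $m$ and then levels off. The limit $t_\delta^2$ does not depend on $d$, $p$, $\beta$ or the design density. It behaves like $\frac\pi2(\sigma-\delta)^2$ as $\delta\uparrow\sigma$, and like $4\sigma^2\log(\sigma/\delta)$ as $\delta\downarrow0$. By \eqref{eq:headline}, $V_2(\delta)$ tends to infinity if and only if both $m\to\infty$ and $\delta\to0$.

\subsection{Implications for adversarial robustness in DNNs}

For a trained network one may not wish to assume a smooth target, a regular design or Gaussian errors. The following bound needs none of these.

\begin{theorem}[Distribution-free bound]\label{th:free}
Suppose $\X$ can be partitioned into $J$ Borel sets of $\ell_p$ diameter at most $r$. Let $\PP_X$ be any distribution on $\X$, let $f^*\in L_2(\PP_X)$, and suppose only that $\E(\xi\mid X)=0$ and $\E(\xi^2\mid X)=\sigma^2>0$. If $\E\|Y-\hat f\|_{n,2}^2\le\delta^2$, then
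\[
R_r(\hat f,f^*)\ge\frac{n}{n+J}\,(\sigma-\delta)_+^2 .
\]
\end{theorem}

On $[0,1]^d$ one may take $J=\lceil d/r\rceil^d$. So any network whose expected training error is at most a fixed fraction of $\sigma^2$ has adversarial risk at least of order $\min\{nr^d,1\}$, whatever its architecture. For data on a set of lower dimension, $J$ is smaller and the bound is stronger.

The constant in Theorem~\ref{th:free} cannot be increased. Take an atomless design on $J$ cells of equal mass at mutual distance greater than $r$, with $f^*=0$, $\xi=\pm\sigma$ and $\delta<\sigma$. The estimator equal to $(1-\delta/\sigma)Y_i$ at $X_i$ and to zero elsewhere has mean squared training error $\delta^2$. Its risk is $(\sigma-\delta)^2\{1-(1-1/J)^n\}$, which is asymptotic to the bound when $n/J$ tends to zero or to infinity.

\section{Discussion}\label{sec:disc}

Exact fitting is not needed for overfitting to damage robustness. Once attack balls typically contain observations, any fixed gap between the training error and the noise level makes the adversarial risk inconsistent. The rate of the damage is given by \eqref{eq:gamma}, and its exact size by the program \eqref{eq:program}.

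Some questions about constants remain. For $q<\infty$ we have no closed form for the leading constant of $\Gamma_q(\delta)$ when $m\asymp1$, and for $m\to0$ we computed it only for $q=2$. In the window $\sigma_q-\delta=O(\eta_n)$ we obtain the rate but not the additive formula \eqref{eq:exact}. Finally, our optimal estimators are discontinuous and serve to identify the statistical limit. We do not know how close networks trained by gradient descent come to this limit.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

Dividing the responses by $\sigma$, we assume throughout that $\sigma=1$. Constants in statements under Assumption~\ref{as:ball} depend only on $q$ and $\kappa$. Under Assumption~\ref{as:holder} they may also depend on the fixed quantities listed there. If $m=0$, then $\Gamma_q=\gamma_q=0$, so we take $m>0$ when bounding these quantities.

\section{Preliminaries}

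For $j\ge0$ and $t\ge0$, let
\[
G_j(t)=\E\big[(|\xi|-t)^j1\{|\xi|>t\}\big]=2\phi(t)\int_0^\infty u^je^{-tu-u^2/2}\,du,
\]
where $\phi$ is the standard normal density. The integral form gives, for $v\ge0$ and with constants depending on $j$,
\begin{equation}\label{eq:G}
G_j(t)\asymp\frac{e^{-t^2/2}}{(1+t)^{j+1}},\qquad G_j(t+v)\le G_j(t)\,e^{-tv-v^2/2}.
\end{equation}
For $1\le q<\infty$ we have $G_q'=-qG_{q-1}$. Hence $s(t)=G_q(t)^{1/q}$ has a continuous negative derivative and decreases from $\sigma_q$ to zero. Its inverse is $\delta\mapsto t_\delta$.

\begin{lemma}\label{lem:gamma}
For $q<\infty$, we have $t_\delta\ge(\sigma_q-\delta)_+$ and $\gamma_q\asymp(m\wedge1)\min\{t_\delta^2,\log(2+m)\}$.
\end{lemma}

\begin{proof}
Both claims are trivial if $\delta\ge\sigma_q$. Otherwise, the first follows from $\sigma_q\le s(t)+t$. If $\sigma_q/2\le\delta<\sigma_q$, then $t_\delta\asymp\sigma_q-\delta$, and both sides of the second claim have order $(m\wedge1)(\sigma_q-\delta)^2$. If $\delta<\sigma_q/2$, then $t_\delta\ge\sigma_q/2$, and \eqref{eq:G} gives $t_\delta^2\asymp\log(1+\sigma_q/\delta)$. Both sides then have order $m$ if $m\le1$, and order $\min\{\log(1+\sigma_q/\delta),\log(1+m)\}$ if $m>1$.
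\end{proof}

Now let $q=\infty$. Every feasible $u$ in $D(\bxi)$ has $|u_i|\ge(|\xi_i|-\delta)_+$, and soft thresholding gives equality for all $i$. Let $M=\max_{i\in S(X)}|\xi_i|$, with $M=-\infty$ if $S(X)$ is empty. Then
\[
\Gamma_\infty(\delta)=\E(M-\delta)_+^2 .
\]
We use this formula to define $\Gamma_\infty$ at negative arguments too.

\begin{lemma}\label{lem:inf}
Under Assumption~\ref{as:ball}, $\Gamma_\infty(\delta)\asymp\gamma_\infty$ for all $\delta\ge0$. Moreover, if $0\le h\le\Delta=1/(1+\delta)$, then
\begin{equation}\label{eq:cont}
\Gamma_\infty(\delta-h)^{1/2}-\Gamma_\infty(\delta+h)^{1/2}\lesssim\frac h\Delta\,\Gamma_\infty(\delta)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $G(t)=\PP(|\xi|>t)$ for $t\in\mathbb R$. Since $1-(1-y)^n\asymp\min\{1,ny\}$ on $[0,1]$,
\begin{equation}\label{eq:tailM}
\PP(M>t)=\E\big[1-\{1-\nu(X)G(t)\}^n\big]\asymp\min\{1,mG(t)\}.
\end{equation}
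By \eqref{eq:G} with $j=0$, the hazard rate $-(\log G)'(t)$ has order $1+t$ for $t>0$. Put $\lambda=mG(\delta)$ and $H(u)=(1+\delta)u+u^2/2$. Up to constant factors, $\Gamma_\infty(\delta)=\int_0^\infty2u\,\PP(M>\delta+u)\,du$ therefore lies between $F_{c_1}$ and $F_{c_2}$ for absolute constants $c_1,c_2>0$, where
\[
F_c=\int_0^\infty2u\min\{1,\lambda e^{-H(u)/c}\}\,du=\E\big[H^{-1}\big(c(\log\lambda+Z)_+\big)^2\big]
\]
and $Z$ is standard exponential. Solving the quadratic gives $H^{-1}(y)^2\asymp\Psi(y)$, where $\Psi(y)=y^2/(1+\delta^2+y)$. For $a,y>0$, the ratio $\Psi(ay)/\Psi(y)$ lies between $a$ and $a^2$.

If $\lambda\le1$, the memoryless property of $Z$ gives $F_c\asymp\lambda\,\E\Psi(cZ)\asymp\lambda\Psi(1)$. If $\lambda>1$, then $(\log\lambda+Z)/(1+\log\lambda)$ lies between $1$ and $Z$, so $F_c\asymp\Psi(1+\log\lambda)$. We have $\Lambda\asymp\lambda$ in the first case and $\Lambda\asymp1+\log\lambda$ in the second. Thus $F_c\asymp\gamma_\infty$ in both.

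For \eqref{eq:cont}, note that $0\le(M-\delta+h)_+-(M-\delta-h)_+\le2h\,1\{M>\delta-\Delta\}$. The hazard rate is $O(1/\Delta)$ on $[\delta-\Delta,\delta+\Delta]$, so $G(\delta-\Delta)\lesssim G(\delta+\Delta)$. By \eqref{eq:tailM} and Markov's inequality,
\[
\PP(M>\delta-\Delta)\lesssim\PP(M>\delta+\Delta)\le\Gamma_\infty(\delta)/\Delta^2 .
\]
Minkowski's inequality now gives \eqref{eq:cont}.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

\subsection{A correlation inequality}

In the next lemma the design is arbitrary, and the errors may be non-Gaussian and may depend on $X$. We assume only that $\xi$ and $f^*(X)$ are square integrable.

\begin{lemma}\label{lem:dual}
Let $1\le q<\infty$ and $1/q+1/q'=1$. Let $k\ge0$ be a bounded Borel function on $\X^2$ such that $k(x,z)=0$ unless $z\in A(x)$, and $\int k(x,z)\PP_X(dx)=1$ for $\PP_X$-almost all $z$. Put $\bar k(x)=\int k(x,z)\PP_X(dz)$. Let $w=w(X,\xi)$ be nonzero and square integrable, with
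\[
\E(w\mid X)=0,\qquad\|w\|_{L_{q'}}\le1,\qquad\E(|w|\mid X)\le a .
\]
If $\E\|Y-\hat f\|_{n,q}^q\le\delta^q$, then $R_r(\hat f,f^*)\ge(\E w\xi-\delta)_+^2/\Sigma$, where
\[
\Sigma=a^2\int\bar k^2\,d\PP_X+\frac1n\E\Big[w^2\int k(x,X)^2\,\PP_X(dx)\Big].
\]
\end{lemma}

\begin{proof}
We may assume that the risk is finite. Put $w_i=w(X_i,\xi_i)$ and $\bar f(z)=\int k(x,z)f^*(x)\PP_X(dx)$. Since $\E(w\mid X)=0$, we have $\E[w_i\{Y_i-\bar f(X_i)\}]=\E w\xi$. H\"older's inequality, applied jointly to the expectation and the average over $i$, gives $\E\,n^{-1}\sum_iw_i\{Y_i-\hat f(X_i)\}\le\delta$. Subtracting,
\begin{align*}
\E w\xi-\delta&\le\E\,\frac1n\sum_iw_i\{\hat f(X_i)-\bar f(X_i)\}\\
&=\E\int\frac1n\sum_iw_i\,k(x,X_i)\{\hat f(X_i)-f^*(x)\}\,\PP_X(dx)
\le\E\int\ell_{\hat f}(x)W(x)\,\PP_X(dx),
\end{align*}
where $W(x)=n^{-1}\sum_i|w_i|k(x,X_i)$. The last step holds because $k(x,X_i)>0$ implies $X_i\in A(x)$. As $W(x)$ is an average of i.i.d.\ terms,
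\[
\E W(x)^2\le a^2\bar k(x)^2+n^{-1}\E[w^2k(x,X)^2].
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We use two kernels. The first is $k(x,z)=1\{z\in A(x)\}/\nu(z)$, under Assumption~\ref{as:ball}. It integrates to one in $x$ because $z\in A(x)$ if and only if $x\in A(z)$. Since $\bar k\le\kappa^2$,
\begin{equation}\label{eq:ball}
\Sigma\le\kappa^4a^2+\E\frac{w^2}{n\nu(X)} .
\end{equation}
The second comes from a partition of $\X$ into $J$ cells of diameter at most $r$. Let $k(x,z)=1/\PP_X(C)$ if $x$ and $z$ lie in the same cell $C$ of positive mass, and $k(x,z)=0$ otherwise. Then $\bar k\le1$ and
\begin{equation}\label{eq:cell}
\Sigma\le a^2+\frac Jn\,\big\|\E(w^2\mid X)\big\|_{L_\infty}.
\end{equation}

\subsection{The case $q<\infty$}

We may assume $\delta<\sigma_q$. For finite $t\in[0,t_\delta]$, take
\[
w=\sgn(\xi)\,(|\xi|-t)^{q-1}1\{|\xi|>t\}\big/s(t)^{q-1},\qquad a=\E|w| .
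\]
Then $\E(w\mid X)=0$ and $\|w\|_{L_{q'}}=1$. Moreover,
\begin{equation}\label{eq:w}
\E w\xi-\delta=s(t)+ta-\delta\ge ta,\qquad
\frac{\E w^2}{a^2}=\frac{G_{2q-2}(t)}{G_{q-1}(t)^2}\lesssim(1+t)e^{t^2/2},
\end{equation}
where the last bound uses \eqref{eq:G}. Lemma~\ref{lem:dual} and \eqref{eq:ball} give
\[
R_r(\hat f,f^*)\gtrsim\frac{t^2}{1+(1+t)e^{t^2/2}/m}.
\]
Choose $t^2=\min\{t_\delta^2,\log(2+m)\}$. Then $(1+t)e^{t^2/2}\lesssim1+m$, so the risk is at least a constant times $(m\wedge1)t^2$. By Lemma~\ref{lem:gamma}, this has order $\gamma_q$.

\subsection{The case $q=\infty$}

Fix $x$ and the design, and put $c_i=f^*(X_i)-f^*(x)$. The constraint implies
\[
\ell_{\hat f}(x)\ge\max_{i\in S(x)}(|\xi_i+c_i|-\delta)_+ .
\]
The variables $|\xi_i+c_i|$ are independent. Each is stochastically at least as large as $|\xi_i|$, because the normal density is symmetric and unimodal. Hence $R_r(\hat f,f^*)\ge\Gamma_\infty(\delta)$, and Lemma~\ref{lem:inf} applies. \qed

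\section{Proofs of Theorems~\ref{th:upper} and~\ref{th:rate}}

\subsection{Proof of \eqref{eq:upper}}

Put $e_i=\tilde f(X_i)-f^*(X_i)$, so that $Y-\tilde f=\bxi-e$. If $u$ is feasible for $D(\bxi)$, then $u-e$ is feasible for $D(\bxi-e)$. Hence
\begin{equation}\label{eq:shift}
N(\hat u)\le D(\bxi)+N(e).
\end{equation}
For $i\in S(x)$ we have $|e_i|\le\ell_{\tilde f}(x)+\omega$, so $\|N(e)\|_{L_2}\le R_r(\tilde f,f^*)^{1/2}+\omega$. Also $\ell_{\hat f}(x)\le\ell_{\tilde f}(x)+\max_{i\in S(x)}|\hat u_i|$. Minkowski's inequality gives \eqref{eq:upper}.

\subsection{Proof of \eqref{eq:Gamma-order}}\label{sec:order}

The case $q=\infty$ is Lemma~\ref{lem:inf}, so let $q<\infty$. When $f^*=0$ and $\tilde f=0$, the estimator of Steps 1 and 2 belongs to $\mathcal I_q(\delta)$ and has risk exactly $\Gamma_q(\delta)$. Therefore the lower bounds of Theorem~\ref{th:lower} and Lemma~\ref{lem:dual} apply to $\Gamma_q(\delta)$. This proves the first inequality.

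For the second, define the empirical version of $t_\delta$,
\[
\hat t=\min\{t\ge0:U(t)\le\delta^q\},\qquad U(t)=\frac1n\sum_i(|\xi_i|-t)_+^q .
\]

\begin{lemma}\label{lem:that}
Let $\delta>0$. Then $\E\hat t^2\le t_\delta^2+2$. If $t_\delta\le T$, then also $\|\hat t\|_{L_2}\le t_\delta+C_Tn^{-1/2}$, where $C_T$ depends only on $q$ and $T$.
\end{lemma}

\begin{proof}
For $v>0$, the event $\hat t>t_\delta+v$ implies $U(t_\delta+v)>\delta^q\ge G_q(t_\delta)$. Since $\E U(t)=G_q(t)$, Markov's inequality and \eqref{eq:G} give $\PP(\hat t>t_\delta+v)\le e^{-t_\delta v-v^2/2}$. Hence
\[
\E\hat t^2\le t_\delta^2+\int_0^\infty2(t_\delta+v)e^{-t_\delta v-v^2/2}\,dv=t_\delta^2+2 .
\]
If $t_\delta\le T$, then $G_q(t_\delta)-G_q(t_\delta+v)\ge qG_{q-1}(T+1)(v\wedge1)$. The fourth central moment of $U(t_\delta+v)$ is at most $Cn^{-2}G_{4q}(t_\delta+v)\le C'n^{-2}e^{-v^2/2}$. With constants depending on $q$ and $T$, it follows that
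\[
\E(\hat t-t_\delta)_+^2\lesssim\frac1n+\int_{n^{-1/2}}^\infty\frac{v\,e^{-v^2/2}}{n^2(v\wedge1)^4}\,dv\lesssim\frac1n .\qedhere
\]
\end{proof}

Let $\one=(1,\dots,1)$ and
\[
\rho=\E N(\one)^2=\PP\{S(X)\ne\emptyset\}\le\min\{1,\kappa m\}.
\]
The vector with entries $\sgn(\xi_i)(|\xi_i|\wedge\hat t)$ is feasible for $D(\bxi)$, and $\hat t$ is independent of the design. Therefore
\begin{equation}\label{eq:clip}
\Gamma_q(\delta)\le\min\big\{\rho\,\E\hat t^2,\ \E N(\bxi)^2\big\}.
\end{equation}
By a union bound,
\begin{equation}\label{eq:full}
\E N(\bxi)^2\le\int_0^\infty2u\min\{1,\kappa me^{-u^2/2}\}\,du=
\begin{cases}2\kappa m,&\kappa m\le1,\\2\log(\kappa m)+2,&\kappa m>1.\end{cases}
\end{equation}
Lemma~\ref{lem:that} with $T=1$ gives $\E\hat t^2\lesssim t_\delta^2+1/n$, which is trivial when $\delta=0$. Thus
\[
\Gamma_q(\delta)\lesssim(m\wedge1)\min\{t_\delta^2+1/n,\ \log(2+m)\}\lesssim\gamma_q+1/n
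\]
by Lemma~\ref{lem:gamma}. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

The lower bound in \eqref{eq:general} follows from $V_q(\delta)\ge V$ and Theorem~\ref{th:lower}. The upper bound follows from Theorem~\ref{th:upper}, on taking the supremum over $f^*$ and the infimum over $\tilde f$. Under Assumption~\ref{as:holder} we have $\omega^2+1/n\lesssim\varepsilon_n^2$, so \eqref{eq:V} gives \eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{th:exact}}

Constants in this section may depend on $K$. All bounds are uniform over $f^*\in\mathcal H(\beta,L)$.

\subsection{Removing the spikes of an estimator}

Divide $[0,1]^d$ into cubes of side $h=1/\lceil(n/\log n)^{1/(2b+d)}\rceil$. On each cube, let $f_0$ be the average of the responses in that cube, truncated to $[-L,L]$. Let $f_0=0$ on empty cubes. By the Chernoff bound, all cubes contain at least $\underline\mu nh^d/2$ observations, except with probability at most $h^{-d}\exp(-\underline\mu nh^d/8)$. Given such a design, each average is normal with variance $O(1/(nh^d))$, and its mean is within $O(h^b)$ of $f^*$ throughout the cube. A union bound shows that, for a large constant $C_1$ and all large $n$, the event
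\[
\mathcal E=\Big\{\sup_x|f_0(x)-f^*(x)|\le C_1(\log n/n)^{\frac b{2b+d}}\Big\}
\]
has probability at least $1-n^{-2K-2}$. Put $\eta=\omega+C_1(\log n/n)^{b/(2b+d)}$. Then $\eta\lesssim\eta_n$, and we choose $c$ in the theorem so that $3\eta\le\Delta$.

For any estimator $g$, let $\Pi g(z)$ be the point of $[f_0(z)-\eta,f_0(z)+\eta]$ nearest to $g(z)$. On $\mathcal E$, this interval contains $f^*(x)$ whenever $z\in A(x)$. Hence
\begin{equation}\label{eq:Pi}
\ell_{\Pi g}\le\min\{\ell_g,2\eta\}\ \text{ on }\mathcal E,\qquad\ell_{\Pi g}\le2L+\eta\ \text{ always}.
\end{equation}
Since $y^2\ge\min\{y,2\eta\}^2+(y-2\eta)_+^2$ for $y\ge0$, we obtain
\begin{equation}\label{eq:split}
R_r(g,f^*)\ge R_r(\Pi g,f^*)+\E\{\ell_g(X)-2\eta\}_+^2-Cn^{-2K-2}.
\end{equation}
For $q<\infty$ we will also use
\begin{equation}\label{eq:rho}
\rho\lesssim m\wedge1\lesssim\gamma_q/\Delta^2\lesssim\Gamma_q(\delta)/\Delta^2,
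\end{equation}
which follows from \eqref{eq:gamma} and \eqref{eq:Gamma-order}.

\subsection{Lower bound}

Let $g\in\mathcal I_q(\delta)$ and $u_i=g(X_i)-f^*(X_i)$, so that $\|\bxi-u\|_{n,q}\le\delta$. Put $u_i'=(|u_i|-3\eta)_+$. Since $\omega\le\eta$, we have $\{\ell_g(x)-2\eta\}_+\ge\max_{i\in S(x)}u_i'$. The middle term on the right of \eqref{eq:split} is therefore at least $\E N(u')^2$.

If $q=\infty$, then $u_i'\ge(|\xi_i|-\delta-3\eta)_+$, so $\E N(u')^2\ge\Gamma_\infty(\delta+3\eta)$. If $q<\infty$, then $D(\bxi)\le N(u)\le N(u')+3\eta N(\one)$, so $\|N(u')\|_{L_2}\ge\Gamma_q(\delta)^{1/2}-3\eta\rho^{1/2}$. By \eqref{eq:cont} in the first case and \eqref{eq:rho} in the second,
\[
R_r(g,f^*)\ge R_r(\Pi g,f^*)+(1-C\eta/\Delta)\,\Gamma_q(\delta)-Cn^{-K}.
\]
The last two terms do not depend on $f^*$ or $g$. Also $\sup_{f^*}R_r(\Pi g,f^*)\ge V$, because $\Pi g$ is an estimator. Taking the supremum over $f^*$ and the infimum over $g$ proves the lower bound in \eqref{eq:exact}.

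\subsection{Upper bound}

Let $g$ be any estimator. First let $q=\infty$. Define $\hat f(X_i)$ as the point of $[Y_i-\delta,Y_i+\delta]$ nearest to $g(X_i)$, and set $\hat f=g$ elsewhere. If $y'$ is the projection of a real number $y$ on a closed interval $I$, then for every real $a$,
\[
|y'-a|\le\max\{|y-a|,\operatorname{dist}(a,I)\}.
\]
Indeed, suppose $y<y'=\min I$. Then the first term is a bound when $a\ge y'$, and the second is a bound when $a<y'$. The case $y>y'$ is symmetric. Taking $a=f^*(x)$ gives
\[
\ell_{\hat f}(x)^2\le\ell_g(x)^2+\max_{i\in S(x)}(|\xi_i|+\eta-\delta)_+^2 .
\]
Hence $V_\infty(\delta)\le V+\Gamma_\infty(\delta-\eta)$, and \eqref{eq:cont} gives the required bound.

Now let $q<\infty$, and apply Steps 1 and 2 to $\tilde f=\Pi g$. Let $B=2\eta$ on $\mathcal E$ and $B=2L+\eta$ otherwise. By \eqref{eq:Pi}, $\ell_{\tilde f}\le B$ everywhere. In particular $|e_i|\le B$, so \eqref{eq:shift} gives $N(\hat u)\le D(\bxi)+BN(\one)$. Treating the design points and the other points of $A(x)$ separately,
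\[
\ell_{\hat f}(x)^2\le\ell_{\tilde f}(x)^2+\max_{i\in S(x)}(|\hat u_i|+B)^2 .
\]
Consequently,
\[
R_r(\hat f,f^*)\le R_r(\tilde f,f^*)+\big\{\Gamma_q(\delta)^{1/2}+2\|BN(\one)\|_{L_2}\big\}^2 .
\]
Since $N(\one)\le1$, we have $\|BN(\one)\|_{L_2}\le2\eta\rho^{1/2}+Cn^{-K-1}$. By \eqref{eq:clip} and \eqref{eq:full}, $\Gamma_q(\delta)\lesssim\log n$. Together with \eqref{eq:split} and \eqref{eq:rho}, these bounds yield
\[
R_r(\hat f,f^*)\le R_r(g,f^*)+(1+C\eta/\Delta)\,\Gamma_q(\delta)+Cn^{-K}.
\]
Taking the supremum over $f^*$ and the infimum over $g$ completes the proof of \eqref{eq:exact}.

\subsection{Proof of \eqref{eq:exact-inf}}

Put $\delta_0=3\sqrt{\log n}$. Uniformly over $\delta\le\delta_0$, we have $\eta_n/\Delta\to0$. Also $1/n=o(V)$ by \eqref{eq:V}. So \eqref{eq:exact} with $K=1$ gives the claim in this range. For $\delta>\delta_0$, monotonicity gives $V\le V_\infty(\delta)\le V_\infty(\delta_0)$ and
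\[
\Gamma_\infty(\delta)\le\Gamma_\infty(\delta_0)\lesssim me^{-\delta_0^2/2}=o(V).
\]
Both sides of \eqref{eq:exact-inf} are then $(1+o(1))V$, uniformly in $\delta$. \qed

\section{Proof of Theorem~\ref{th:const}}

Recall from Section~\ref{sec:order} that Lemma~\ref{lem:dual} gives lower bounds on $\Gamma_q(\delta)$.

\subsection{The case $m\to\infty$}

By Lemma~\ref{lem:gamma}, $\sqrt n\,t_\delta\to\infty$. For $\delta>0$ and any fixed $T$, Lemma~\ref{lem:that} gives
\[
\E\hat t^2/t_\delta^2\le\max\big\{1+2/T^2,\ (1+C_T/(\sqrt n\,t_\delta))^2\big\}.
\]
Letting $n\to\infty$ and then $T\to\infty$ shows that $\E\hat t^2\le(1+o(1))t_\delta^2$. Now \eqref{eq:clip} and \eqref{eq:full} give $\Gamma_q(\delta)\le(1+o(1))\min\{t_\delta^2,2\log m\}$, also when $\delta=0$.

For the lower bound, divide $[0,1]^d$ into $J=\lceil d/r\rceil^d$ equal cubes. They have diameter at most $r$, and $J/n\lesssim1/m$. Fix $\alpha\in(0,1)$ and take $t^2=\min\{t_\delta^2,2\alpha\log m\}$. By Lemma~\ref{lem:dual}, \eqref{eq:cell} and \eqref{eq:w},
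\[
\Gamma_q(\delta)\ge\frac{t^2}{1+C(1+\sqrt{2\log m})\,m^{\alpha-1}}=(1-o(1))\,t^2 .
\]
Letting $\alpha\uparrow1$ proves (i).

\subsection{The case $m\to0$}

The left side of the equation for $\theta$ increases continuously from zero to one, so $\theta$ exists and is unique. Put
\[
g=\frac1{1+\theta\mu},\qquad h=\mu g,\qquad Q=\E[\mu g^2]=\E[hg]=\E[h^2/\mu].
\]
Here functions are evaluated at $X$, and we write $\|\cdot\|$ for the $L_2$ norm. We have $1-g=\theta h$ and $\delta=\|1-g\|=\theta\|h\|$. Hence $Q\ge\underline\mu\|g\|^2\ge\underline\mu(1-\delta)^2$, and so $nQ\to\infty$.

Let $\mu_r=n\nu/m$. This function takes values in $[1/\kappa,\kappa]$. Since $r\to0$, it converges to $\mu$ almost everywhere by Lebesgue's differentiation theorem. The ratio of any two values of $g$, or of $h$, is at most $\bar\mu/\underline\mu$, whatever $\theta$ is. Bounded convergence therefore gives, uniformly in $\theta$,
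\begin{equation}\label{eq:leb}
\E[\mu_rg^2]\sim Q,\qquad\E[h^2/\mu_r]\sim Q .
\end{equation}

For the lower bound, take $w=\xi h(X)/\|h\|$ and $a=\bar\mu/\underline\mu$ in Lemma~\ref{lem:dual}. Then
\[
\E w\xi-\delta=\E[h(1-\theta h)]/\|h\|=Q/\|h\|.
\]
By \eqref{eq:ball} and \eqref{eq:leb}, $\Sigma\le O(1)+(1+o(1))Q/(m\|h\|^2)$. The first term is negligible, since $Q/\|h\|^2\ge1/\bar\mu$ and $m\to0$. Thus $\Gamma_2(\delta)\ge(1-o(1))mQ$.

For the upper bound, replacing the maximum in \eqref{eq:program} by a sum gives, for every $u$,
\[
N(u)^2\le\sum_i\nu(X_i)u_i^2\le\kappa m\|u\|_{n,2}^2 .
\]
Let $u_i=g(X_i)\xi_i$ and $v=\bxi-u$, so that $\E v_i^2=\delta^2$. If $\delta=0$, then $v=0$ and $u$ is feasible. Otherwise $u+(1-\delta/\|v\|_{n,2})_+v$ is feasible, and the added vector has norm $(\|v\|_{n,2}-\delta)_+$. Moreover,
\[
\E(\|v\|_{n,2}-\delta)^2\le\frac{\E(\|v\|_{n,2}^2-\delta^2)^2}{\delta^2}\le\frac{3\E(1-g)^4}{n\delta^2}\le\frac3n .
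\]
In both cases,
\[
\Gamma_2(\delta)^{1/2}\le(m\,\E[\mu_rg^2])^{1/2}+(3\kappa m/n)^{1/2}=(1+o(1))(mQ)^{1/2}.
\]
For $\mu\equiv1$ we have $g=1-\delta$ and $Q=(1-\delta)^2$. \qed

\section{Proof of Corollary~\ref{cor:threshold}}

By \eqref{eq:V} and \eqref{eq:rate}, $V_q(\delta)/V\asymp1+\gamma_q/\varepsilon_n^2$.

For (i), we always have $\gamma_q\gtrsim(\sigma_q-\delta)_+^2(m\wedge1)$, which gives necessity. The reverse inequality holds when $\delta\ge\sigma_q/2$. This gives sufficiency, because $\varepsilon_n/\sqrt{m\wedge1}\to0$.

For (ii), fix $y\in\mathbb R$ and let $\delta_y^2=2\log\zeta-3\log\log\zeta-y$. By \eqref{eq:G}, for large $n$,
\[
m\PP(|\xi|>\delta_y)\asymp e^{y/2}\varepsilon_n^2\log\zeta,
\]
with constants that do not depend on $y$. This tends to zero, since $\log\zeta\lesssim\log n$. Hence $\gamma_\infty(m,\delta_y)\asymp e^{y/2}\varepsilon_n^2$, and $V_\infty(\delta_y)/V\asymp1+e^{y/2}$ for large $n$. Since $V_\infty$ is nonincreasing, $V_\infty(\delta)/V$ stays bounded if and only if there is a fixed $y$ with $\delta\ge\delta_y$ for all large $n$. \qed

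\section{Proof of Theorem~\ref{th:free}}

Apply Lemma~\ref{lem:dual} with $q=2$, $w=\xi$ and the partition kernel. Since $\E(\xi^2\mid X)=1$, we may take $a=1$. Then $\E w\xi=1$, and \eqref{eq:cell} gives $\Sigma\le1+J/n$. \qed

\end{document}
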